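\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[square,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}
\newcommand{\setmin}{\smallsetminus}
\newcommand{\Vs}{V^\star}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Esc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\subset}{\subseteq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=*}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{assumption}[equation]{Assumption}
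\newtheorem{prgr}[equation]{}

\title[Attaining the maximal probability of reaching a target]{When is the maximal probability of reaching a target prior to extinction attained?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the maximal probability that a Markov control process on a Borel space reaches a target before a cemetery set, without requiring that either set is ever reached. The action sets are compact and the transition law is setwise continuous in the action. Assuming that the value vanishes along paths that escape to infinity, we identify the states at which the maximum is attained, and show that one deterministic stationary policy attains it at all of them. It is attained everywhere if and only if no nonempty set of live states of positive value is closed under all maximizers of the Bellman equation. Under Doeblin's condition, the maximum is attained at a state if and only if value iteration converges geometrically there. When no stationary policy escapes, we describe all bounded solutions of the Bellman equation. If moreover the transition laws are dominated by an atomless measure, optimal policies survive all small killing perturbations exactly when every deterministic stationary policy leaves the live states of positive value almost surely.
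\end{abstract}

\maketitle

\section{Introduction}

Existence theorems for undiscounted control problems with a random horizon are of two kinds. Those of the first kind produce nearly optimal policies, and they need little. For positive problems with bounded value, such policies can be taken stationary on countable spaces \citep{ornstein}, and on Borel spaces when one measure dominates all transition laws \citep{schalsudderth}. Those of the second kind produce exactly optimal policies. For these, compactness and continuity are not enough, even with finitely many states. A controller may always choose a maximizer of the Bellman equation and still never collect the reward; in the language of \citep{dubinssavage}, its policy is thrifty but not equalizing. The usual remedy is a hypothesis that makes such postponement impossible.

We consider the second kind of theorem for the problem of reaching a target $O$ before leaving a safe set $K$. The main theorem of Chatterjee, Cinquemani and Lygeros \citep{ccl} gives a Bellman equation and an optimal deterministic stationary policy under two hypotheses. The first is regularity: the action sets are compact and upper hemicontinuous, and the transition law is strongly Feller. The second is termination: every Markov policy leaves $K\setmin O$ in finite time. Termination fails whenever the controller can hover, as can a vehicle that holds its position against bounded disturbances. It also fails for unstable systems that can drift away inside an unbounded safe set.

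Several things are known without termination. The value is the least nonnegative solution of the Bellman equation; see \citep{blackwell}, and \citep{tkachev} for reachability in general Borel models. If an optimal policy exists, then a stationary one is optimal almost everywhere with respect to any given measure \citep{orkin}, but this does not tell whether one exists. For finitely many states and compact action sets, \citet{cfm} obtain existence from a continuity condition on the recurrence structure. The work closest to ours is that of \citet{bbl}, who compute by a double fixed point the states of a \emph{finite} concurrent reachability game at which an optimal strategy exists. Our operator $\Phi$ below is modeled on procedures of this type. On infinite spaces such a procedure can give the wrong answer (\S\ref{s:ladder}), because progress with positive probability from each state need not add up to progress with probability one.

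Our main result, Theorem~\ref{t:main}, replaces termination by the weaker requirement that the value tend to zero along paths that escape to infinity, and drops all continuity in the state. It identifies the states at which the optimum is attained, provides one deterministic stationary policy that is optimal at all of them, and gives a necessary and sufficient one-step condition for attainment everywhere. The existence theorem of \citep{ccl} is a special case. Under Doeblin's condition, Theorem~\ref{t:rate} adds a dichotomy: value iteration converges geometrically where the optimum is attained, and more slowly than every geometric sequence elsewhere. If the model is regular in the sense of \citep{ccl} and $K\setmin O$ is compact, both theorems hold with no further hypothesis. Geometric convergence is classical for finitely many states and actions \citep{sf79}; we know of no earlier result that equates it with attainment on a general state space.

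Two further results assume that no stationary policy escapes. Theorem~\ref{t:solutions} describes all bounded solutions of the Bellman equation. It extends to Borel spaces, for our problem, the finite-state description of \citet{sf78} and \citet{ag}, whose maximum principle argument we follow. Theorem~\ref{t:converse} is a converse to the theorem of \citep{ccl}: for laws dominated by an atomless measure, a form of termination is necessary for existence to persist under small killing perturbations.

The results are stated in \S\ref{s:results} and illustrated in \S\ref{s:disc}. All proofs are collected in \S\ref{s:proofs}, and \S\ref{s:concl} lists what remains open.

\section{Main Results}\label{s:results}

\subsection{Preliminaries}

The state space $X$ and the action space $A$ are Borel subsets of Polish spaces, and ``measurable'' means Borel. We fix nonempty measurable sets $O\subsetneq K\subset X$, and call the points of $D:=K\setmin O$ \emph{live} states. Each $x\in D$ has a nonempty set $A(x)\subset A$ of feasible actions. The set $\KK:=\{(x,a)\mid x\in D,\ a\in A(x)\}$ is measurable, and $Q$ is a stochastic kernel on $X$ given $\KK$. We write $Qu(x,a):=\int u(y)\,Q(\mathrm dy|x,a)$, and $\|\cdot\|$ for the supremum norm.

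\begin{assumption}\label{a:reg}
For each $x\in D$ the set $A(x)$ is compact, and $a\mapsto Qu(x,a)$ is continuous on $A(x)$ for every bounded measurable $u:X\to\R$.
\end{assumption}

Let $\Pi$ be the set of all measurable randomized history-dependent policies. Let $\FF$ be the set of \emph{selectors}, that is, measurable maps $f:D\to A$ with $f(x)\in A(x)$. We identify a selector with the deterministic stationary policy it defines. A policy $\pi$ and an initial state $x$ determine the law $\PP^\pi_x$ of the states $x_t$ and actions $a_t$. The state is frozen from the time $\sigma:=\inf\{t\ge0\mid x_t\notin D\}$ onwards. Put
\[
\Win:=\{\sigma<\infty,\ x_\sigma\in O\},\qquad V(\pi,x):=\PP^\pi_x(\Win),\qquad \Vs(x):=\sup_{\pi\in\Pi}V(\pi,x).
\]
A policy $\pi$ is \emph{optimal at $x$} if $V(\pi,x)=\Vs(x)$, and \emph{optimal} if this holds for all $x$. For bounded measurable $u$ let
\[
Tu(x):=\max_{a\in A(x)}Qu(x,a)\quad(x\in D),\qquad Tu(x):=\ind O(x)\quad(x\notin D).
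\]
The \emph{Bellman equation} is $Tu=u$, and the value iterates are $v_n:=T^n\ind O$. Under Assumption~\ref{a:reg} we have $v_n\uparrow\Vs=T\Vs$ (Lemma~\ref{l:basic}).

\begin{prgr}\label{p:escape}
\emph{Escape.} Fix a probability measure $\mu$ on $X$. The mass that $Q(\cdot|x,a)$ and $\mu$ have in common is
\begin{equation}\label{e:kappa}
\kappa(x,a):=\inf_{B}\bigl[Q(B|x,a)+\mu(X\setmin B)\bigr],
\end{equation}
where $B$ ranges over the measurable sets. A countable generating algebra gives the same infimum, so $\kappa$ is measurable. A path \emph{escapes} if it belongs to
\[
\Esc:=\{\sigma=\infty,\ \kappa(x_t,a_t)\to0\}.
\]
For the models of Proposition~\ref{p:feller}, an escaping path eventually leaves every compact subset of $D$.
\end{prgr}

Put $\Delta(x,a):=\Vs(x)-Q\Vs(x,a)\ge0$. An action $a\in A(x)$ is \emph{conserving} at $x$ if $\Delta(x,a)=0$, and a selector is conserving if all its actions are. We use three conditions, each relative to $\mu$.
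\begin{enumerate}[label={\rm(H\arabic*)}]
\item For every conserving $f\in\FF$ and every $x\in D$, $\Vs(x_t)\to0$ holds $\PP^f_x$-almost surely on $\Esc$.
\item $\PP^f_x(\Esc)=0$ for every $f\in\FF$ and every $x\in D$.
\item (Doeblin's condition.) There is $\eps\in\,]0,1[$ such that $Q(B|x,a)\le1-\eps$ for all $(x,a)\in\KK$ and all measurable $B\subset D$ with $\mu(B)\le\eps$.
\end{enumerate}
We have (H3)$\Rightarrow$(H2)$\Rightarrow$(H1) by Lemma~\ref{l:exit}. Almost sure termination implies (H2) for every $\mu$. None of the three conditions requires termination or irreducibility.

\subsection{Attaining the Maximal Probability}

Let $D_+:=\{x\in D\mid\Vs(x)>0\}$. Outside $D_+$ every policy is optimal, so the set to be determined is
\[
S:=\{x\in D_+\mid\text{some }\pi\in\Pi\text{ is optimal at }x\}.
\]

\begin{defn}
A \emph{trap} is a nonempty measurable set $C\subset D_+$ such that $Q(C|x,a)=1$ for every $x\in C$ and every action $a$ that is conserving at $x$.
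\end{defn}

\begin{defn}\label{d:phi}
For measurable $Y\subset D_+$ let
\[
A_Y(x):=\{a\in A(x)\mid\Delta(x,a)=0,\ Q(D_+\setmin Y|x,a)=0\}.
\]
Put $\Phi(Y):=\bigcup_nY_n$, where $Y_0:=\emptyset$ and
\[
Y_{n+1}:=\bigl\{x\in Y\bigm|Q\bigl((X\setmin D_+)\cup Y_n\big|x,a\bigr)>0\text{ for some }a\in A_Y(x)\bigr\}.
\]
\end{defn}

Thus $\Phi(Y)$ consists of the states of $Y$ from which $D_+$ can be left with positive probability by conserving actions that never risk entering $D_+\setmin Y$.

\begin{theorem}\label{t:main}
Suppose that Assumption~\ref{a:reg} and {\rm(H1)} hold. Then:
\begin{enumerate}
\item The set $S$ is measurable, and it is the largest measurable $Y\subset D_+$ with $\Phi(Y)=Y$.
\item There is a selector $f_\star\in\FF$ that is optimal at every state at which some policy is optimal.
\item The following are equivalent: {\rm(a)} at each state some policy is optimal; {\rm(b)} there is an optimal deterministic stationary policy; {\rm(c)} there is no trap.
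\end{enumerate}
\end{theorem}

Under Doeblin's condition the set $S$ can also be read off from the speed of value iteration.

\begin{theorem}\label{t:rate}
Suppose that Assumption~\ref{a:reg} and {\rm(H3)} hold, and let $f_\star$ be as in Theorem~\ref{t:main}. Then:
\begin{enumerate}
\item There are $c<\infty$ and $\rho<1$ such that for all $x\in S$ and $n\ge0$,
\[
0\le\Vs(x)-v_n(x)\le\Vs(x)-\PP^{f_\star}_x(\Win,\ \sigma\le n)\le c\rho^n.
\]
\item For every $x\in D_+\setmin S$ we have $\lim_n\bigl(\Vs(x)-v_n(x)\bigr)^{1/n}=1$.
\end{enumerate}
\end{theorem}

The next statement translates our conditions to the setting of \citep{ccl}. Recall that $Q$ is \emph{strongly Feller} if $Qu$ is continuous on $\KK$ for every bounded measurable $u$.

\begin{proposition}\label{p:feller}
Let $x\mapsto A(x)$ be compact-valued and upper hemicontinuous on $D$, and let $Q$ be strongly Feller. Then Assumption~\ref{a:reg} holds, and some countable mixture $\mu$ of the laws $Q(\cdot|x,a)$ dominates all of them and has the following properties.
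\begin{enumerate}
\item Condition {\rm(H2)} holds if, under every selector and from every state, almost every path with $\sigma=\infty$ visits some compact subset of $D$ infinitely often.
\item Condition {\rm(H3)} holds if $D$ is compact.
\end{enumerate}
\end{proposition}

\subsection{The Bellman Equation and a Converse}\label{s:classes}

The following notion plays the role that end components \citep{dealfaro} play in finite models.

\begin{defn}
A measurable set $C\subset D$ with $\mu(C)>0$ is a \emph{recurrent class} for $g\in\FF$ if $Q(C|x,g(x))=1$ for all $x\in C$, and if under $g$ every measurable $B\subset C$ with $\mu(B)>0$ is visited with positive probability from every $x\in C$. A bounded measurable $w\ge0$ is \emph{excessive} if it vanishes outside $D$ and $Qw(x,a)\le w(x)$ on $\KK$.
\end{defn}

Assume (H2). By Lemma~\ref{l:class}, an excessive function or a bounded solution $u$ of the Bellman equation equals a constant $u(C)$ $\mu$-almost everywhere on each recurrent class $C$. Call two classes $C,C'$ \emph{linked} if $w(C)=w(C')$ for every excessive $w$. Choose one class $C_i$, $i\in I$, from each equivalence class of this relation. Classes that meet in positive measure are linked, so $I$ is countable. Under (H3) each class has measure greater than $\eps$, so $|I|<1/\eps$.

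\begin{theorem}\label{t:solutions}
Suppose that Assumption~\ref{a:reg} and {\rm(H2)} hold. Then:
\begin{enumerate}
\item The map $u\mapsto(u(C_i))_{i\in I}$ is an isometric order isomorphism from the set of bounded measurable solutions of $Tu=u$ onto a convex set $\Gamma\subset\ell^\infty(I)$.
\item If $I$ is finite, then $\Gamma$ has dimension $|I|$.
\item The set $I$ is empty if and only if $\sigma<\infty$ almost surely for every policy and initial state.
\end{enumerate}
\end{theorem}

A \emph{hazard} is a bounded measurable function $q:\KK\to[0,\infty[$ that is continuous in the action. It defines the perturbed law $Q^q:=e^{-q}Q+(1-e^{-q})\delta_\partial$, where $\partial$ is a new isolated state outside $K$.

\begin{theorem}\label{t:converse}
Suppose that Assumption~\ref{a:reg} and {\rm(H2)} hold, that $\mu$ has no atoms in $D$, and that $Q(\cdot\cap D|x,a)\ll\mu$ for all $(x,a)\in\KK$.
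\begin{enumerate}
\item If every selector leaves $D_+$ almost surely from every state, then for every hazard the perturbed problem has an optimal deterministic stationary policy.
\item Otherwise there are hazards $q$ with $\|q\|$ arbitrarily small for which, at some state, no policy is optimal in the perturbed problem. If $Q$ is strongly Feller, they can be chosen so that $Q^q$ is too.
\end{enumerate}
\end{theorem}

\section{Discussion and Examples}\label{s:disc}

\subsection{Two cases without traps}\label{s:notrap}
A conserving selector never leaves a trap. Hence if every selector terminates almost surely, there is no trap and (H2) holds. Under Assumption~\ref{a:reg}, Theorem~\ref{t:main} then gives an optimal selector. There is no recurrent class either, so by Theorem~\ref{t:solutions} $\Vs$ is the only bounded solution of the Bellman equation. Identity~\eqref{e:loss} below shows that the optimal selectors are exactly the conserving ones. This recovers the main theorem of \citep{ccl}.

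There is also no trap if, for each $x\in D$, the laws $Q(\cdot|x,a)$, $a\in A(x)$, have the same null sets. Indeed, a trap would then be closed under all actions, and $\Vs$ would vanish on it.

\subsection{Systems with additive noise}
Let $x_{t+1}=b(x_t,a_t)+w_t$ in $\R^d$. Suppose that the action sets are compact, that $b$ is measurable and continuous in $a$, and that the $w_t$ are i.i.d.\ with a density $p$. Continuity of translations in $L^1$ gives Assumption~\ref{a:reg}. Let $\mu$ be the standard normal law.

If $D$ has finite Lebesgue measure, its subsets of small $\mu$-measure have small Lebesgue measure, and hence uniformly small transition probability. So (H3) holds, and all four theorems apply, whatever $b$ and $p$ may be.

For general $D$, the quantity $\kappa(x,a)$ is a positive continuous function of $b(x,a)$, so $|b(x_t,a_t)|\to\infty$ on $\Esc$. Consider
\[
x_{t+1}=Mx_t+a_t+w_t,\qquad a_t\in A\subset\R^d\text{ compact},
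\]
where $M$ has no eigenvalue of modulus one, $\EE|w_0|<\infty$, and $O$ is bounded. We claim that (H1) holds for every $K$. Split $x=x^s+x^u$ into stable and unstable parts. Choose norms and $\gamma<1$ with $|Mx^s|\le\gamma|x^s|$ and $|x^u|\le\gamma|Mx^u|$. Put $\xi_j:=\max_{a\in A}(|a^s|+|a^u|)+|w_j^s|+|w_j^u|$. On $\Win$ we have
\[
|x_0^u|\le\sup_{y\in O}|y^u|+\sum_{j\ge0}\gamma^{j+1}\xi_j,
\]
so $\Vs(x)\to0$ as $|x^u|\to\infty$. On $\{\sigma=\infty\}$ we have $|x^s_t|\le|x_0^s|+\sum_{j<t}\gamma^{t-1-j}\xi_j$, so $\liminf_t|x_t^s|<\infty$ almost surely by Fatou's lemma. Thus almost every path with $\sigma=\infty$ and $\lim_t\Vs(x_t)>0$ has a bounded subsequence, and does not escape.

If $p>0$ almost everywhere, as for Gaussian noise, then \S\ref{s:notrap} yields an optimal deterministic stationary policy. Termination fails here whenever $M$ has an unstable eigenvalue and $\R^d\setmin K$ is bounded.

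\subsection{Both sides of the dichotomy}
Let $x_{t+1}=x_t+a_t+w_t$ with $a_t\in[-1,1]$ and $w_t$ uniform on $[-\frac12,\frac12]$. Take $D=[0,1]$ and $O=[2,2+\beta]$ with $\beta>0$. The action $a=\frac12-x$ redraws the state uniformly from $D$, so termination fails. An action that can hit $O$ misses $D$, and the best one-step success probability from $x$ is $r(x):=\min\{(x-\frac12)^+,\beta\}$. Hence, on $D$,
\[
v_{n+1}(x)=\max\Bigl\{r(x),\int_0^1v_n(y)\,\mathrm dy\Bigr\},\qquad\Vs(x)=\min\{\tfrac12,\beta\}.
\]
Redrawing forever is conserving, and succeeds with probability zero.

If $\beta<\frac12$ there is no trap. It is optimal to redraw until $x\ge\frac12+\beta$ and then use $a=1$. If $\beta\ge\frac12$, then $[0,1[$ is a trap and $S=\{1\}$. In that case $d_n:=\frac12-\int_0^1v_n$ obeys $d_{n+1}=d_n-d_n^2/2$, the recursion of the stopping problem in \citep{moser}. So $\Vs(x)-v_n(x)\sim2/n$ for $0\le x<1$.

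\subsection{Escape cannot be ignored}\label{s:ladder}
The following is a variant of a standard example. Let $D=\{1,2,\dots\}$, with two actions. At $j$, \emph{waiting} leads to $O$ with probability $2^{-j}$ and to $j+1$ otherwise. \emph{Stopping} leads to $O$ with probability $1-2^{-j}$ and out of $K$ otherwise. Then $\Vs=1$ on $D$ and $\Vs-v_n\le2^{-n}$. Only waiting is conserving, and there is no trap. Yet waiting forever fails with probability $\prod_{i\ge j}(1-2^{-i})>0$, so $S=\emptyset$. Theorems~\ref{t:main} and~\ref{t:rate} are therefore false under regularity assumptions alone.

\section{Proofs}\label{s:proofs}

Assumption~\ref{a:reg} is in force throughout. We write $\mathfrak F_t$ for the $\sigma$-algebra generated by the history $(x_0,a_0,\dots,x_t)$.

\subsection{Proof of Theorem~\ref{t:main}}
We start with two standard results.

\begin{proposition}[{\citep[Theorem~18.18]{kechris}}]\label{p:select}
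If $G\subset X\times A$ is measurable and all its sections $G_x$ are $\sigma$-compact, then the projection of $G$ on $X$ is measurable, and $G$ contains the graph of a measurable map defined on that projection.
\end{proposition}

Consequently, if a bounded measurable function on $\KK$ is continuous in $a$, its maximum and minimum over $A(x)$ are measurable and are attained by selectors. Also, the sets $A_Y(x)$ are compact, and the sets $Y_n$ and $\Phi(Y)$ are measurable. We shall also use the elementary fact that if continuous functions $g_n$ on a compact set increase to $g\le\infty$, then
\begin{equation}\label{e:dini}
\min g_n\uparrow\min g.
\end{equation}

\begin{proposition}[{\citep[\S12.15]{williams}}]\label{p:levy}
If $E_t\in\mathfrak F_t$ for all $t$, then almost surely $\sum_t\PP(E_{t+1}|\mathfrak F_t)<\infty$ on the event that only finitely many $E_t$ occur.
\end{proposition}

The first lemma is well known; compare the martingale characterization in \citep{ccl}.

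\begin{lemma}\label{l:basic}
We have $v_n(x)=\max_\pi\PP^\pi_x(\Win,\ \sigma\le n)$ and $v_n\uparrow\Vs=T\Vs$. For all $\pi\in\Pi$ and $x\in X$, the process $\Vs(x_t)$ is a supermartingale, and
\begin{equation}\label{e:loss}
\Vs(x)-V(\pi,x)=\EE^\pi_x\Bigl[\sum_{t<\sigma}\Delta(x_t,a_t)\Bigr]+\EE^\pi_x\Bigl[\ind{\{\sigma=\infty\}}\lim_t\Vs(x_t)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
The formula for $v_n$ follows by backward induction with measurable maximizers. Interchanging suprema gives $v_n\uparrow\Vs$, and then $T\Vs=\Vs$. Hence $\Vs(x_t)$ is a bounded supermartingale, and
\[
\Vs(x)=\EE^\pi_x\Bigl[\sum_{t<n\wedge\sigma}\Delta(x_t,a_t)\Bigr]+\EE^\pi_x[\Vs(x_n)].
\]
Let $n\to\infty$, noting that $\Vs(x_\sigma)=\ind O(x_\sigma)$ on $\{\sigma<\infty\}$.
\end{proof}

In particular, the set $\{\Vs=0\}$ is almost surely never left, and all actions at its live states are conserving. The next lemma turns positive probability into probability one.

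\begin{lemma}\label{l:exit}
Let $f\in\FF$, let $U\subset D$ be measurable, and let $\mathcal U$ be the event that $x_t\in U$ for all $t$. The inclusions below hold $\PP^f_x$-almost surely for every $x\in U$.
\begin{enumerate}
\item If $h:U\to\,]0,\infty[$ is measurable, then $\mathcal U\cap\{h(x_t)\to0\}\subset\Esc$.
\item If $\PP^f_y(\mathcal U)<1$ for every $y\in U$, then $\mathcal U\subset\Esc$.
\end{enumerate}
Moreover, {\rm(H3)} implies {\rm(H2)}, and {\rm(H2)} implies {\rm(H1)}.
\end{lemma}

\begin{proof}
(i) The sets $U_n:=\{y\in U\mid h(y)<1/n\}$ decrease to $\emptyset$. On the event in question only finitely many $x_t$ lie outside $U_n$. By Proposition~\ref{p:levy}, $Q(X\setmin U_n|x_t,a_t)\to0$ almost surely on that event. Taking $B=X\setmin U_n$ in \eqref{e:kappa} gives $\limsup_t\kappa(x_t,a_t)\le\mu(U_n)$ for every $n$, and $\mu(U_n)\to0$.

(ii) Put $h(y):=1-\PP^f_y(\mathcal U)$. On $\mathcal U$ we have $h(x_t)=1-\PP^f_x(\mathcal U|\mathfrak F_t)\to0$ almost surely, by martingale convergence. Now apply (i).

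Assume (H3). For any measurable $B$, either $\mu(X\setmin B)>\eps$ or $Q(D\setmin B|x,a)\le1-\eps$. Hence $\kappa(x,a)\ge\eps-Q(X\setmin D|x,a)$. By Proposition~\ref{p:levy}, $Q(X\setmin D|x_t,a_t)\to0$ almost surely on $\{\sigma=\infty\}$, which gives (H2). The last implication is trivial.
\end{proof}

\begin{lemma}\label{l:verify}
Assume {\rm(H1)}. Let $Y\subset D_+$ be measurable, and let $f$ be a conserving selector with $f(x)\in A_Y(x)$ for $x\in Y$. If $f$ leaves $Y$ with positive probability from each point of $Y$, then $f$ is optimal at each point of $Y$. Such an $f$ exists whenever $\Phi(Y)=Y$.
\end{lemma}

\begin{proof}
Let $x\in Y$. The first term on the right of \eqref{e:loss} vanishes. A path that leaves $Y$ almost surely leaves $D_+$ at the same step, and so contributes nothing to the second term. Almost every other path escapes by Lemma~\ref{l:exit}(ii), and contributes nothing by (H1).

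If $\Phi(Y)=Y$, use Proposition~\ref{p:select} to choose $f(x)\in A_Y(x)$ measurably on each set $Y_{n+1}\setmin Y_n$, with $Q((X\setmin D_+)\cup Y_n|x,f(x))>0$. Outside $Y$ use any conserving selector. By induction, from $Y_n$ the chain leaves $Y$ within $n$ steps with positive probability.
\end{proof}

Directly from Definition~\ref{d:phi}, for every measurable $Y\subset D_+$,
\begin{equation}\label{e:closed}
Q(Y\setmin\Phi(Y)|x,a)=1\quad\text{whenever }x\in Y\setmin\Phi(Y)\text{ and }a\in A_Y(x).
\end{equation}

\begin{lemma}\label{l:nec}
Let $Y$ be measurable with $S\subset Y\subset D_+$. A policy that is optimal at $x\in S$ almost surely never visits $D_+\setmin Y$ from $x$. Moreover, $S\subset\Phi(Y)$.
\end{lemma}

\begin{proof}
Let $\pi$ be optimal at $x\in S$. Given the history up to time $t$, the conditional probability of $\Win$ is the success probability at $x_t$ of the continuation of $\pi$, which is itself a policy. It is therefore at most $\Vs(x_t)$. Its mean is $\Vs(x)\ge\EE^\pi_x[\Vs(x_t)]$, so it equals $\Vs(x_t)$ almost surely. Thus, almost surely, $x_t\in D_+$ implies $x_t\in S\subset Y$.

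Together with \eqref{e:loss}, this shows that $a_t\in A_Y(x_t)$ almost surely for all $t<\sigma$. If $x\notin\Phi(Y)$, then by \eqref{e:closed} the path stays in $Y\setmin\Phi(Y)$ forever. This gives $V(\pi,x)=0<\Vs(x)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For countable ordinals define $Y^0:=D_+$, $Y^{\xi+1}:=\Phi(Y^\xi)$, and $Y^\lambda:=\bigcap_{\xi<\lambda}Y^\xi$ at limits. These sets are measurable and decreasing, and they contain $S$ by Lemma~\ref{l:nec}. There are uncountably many countable limit ordinals $\lambda$, and the sets $Y^\lambda\setmin Y^{\lambda+1}$ are disjoint. So one of these sets is $\mu$-null. Fix such a $\lambda$, and put $Y:=Y^\lambda$ and $C:=Y\setmin\Phi(Y)$.

We show that $C$ is empty. For $x\in Y$ and $\xi<\lambda$, the compact set $A_{Y^\xi}(x)$ is nonempty because $x\in\Phi(Y^\xi)$. These sets decrease with $\xi$, and their intersection is $A_Y(x)$ since $\lambda$ is countable. Hence $A_Y(x)\ne\emptyset$, and there is a conserving selector $f$ with $f(x)\in A_Y(x)$ on $Y$. Suppose $x\in C$. By \eqref{e:closed} the chain from $x$ stays in $C$, and
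\[
\kappa(x_t,a_t)\le Q(X\setmin C|x_t,a_t)+\mu(C)=0.
\]
So it escapes almost surely, and $\Vs(x_t)\to0$ by (H1). But $\Vs(x_t)$ is a bounded martingale with mean $\Vs(x)>0$, a contradiction.

Thus $\Phi(Y)=Y$. By Lemma~\ref{l:verify}, every measurable fixed point of $\Phi$ is contained in $S$, and one selector is optimal on all of it. Hence $S=Y$, which proves (i) and (ii).

By (i) and (ii), each of (a) and (b) is equivalent to $\Phi(D_+)=D_+$. If this equality fails, $D_+\setmin\Phi(D_+)$ is a trap by \eqref{e:closed}. Conversely, induction on $n$ shows that a trap is disjoint from each set $(D_+)_n$ of Definition~\ref{d:phi}, and so from $\Phi(D_+)$. This proves (iii).
\end{proof}

\subsection{Proofs of Theorem~\ref{t:rate} and Proposition~\ref{p:feller}}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
(i) Let $\theta$ be the first exit time from $D_+$, and run $f_\star$ from a point of $S$. By Lemma~\ref{l:nec} the chain stays in $S$ before time $\theta$. It leaves $S$ with positive probability, since it succeeds with positive probability. Lemma~\ref{l:exit} therefore gives $\theta<\infty$ almost surely.

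The sets $B_m:=\{x\in S\mid\PP^{f_\star}_x(\theta\le m)<\frac12\}$ thus decrease to $\emptyset$. Choose $m$ with $\mu(B_m)\le\eps$. By (H3), $\PP^{f_\star}_x(\theta\le m+1)\ge\eps/2$ for all $x\in S$. Hence $\PP^{f_\star}_x(\theta>j(m+1))\le(1-\eps/2)^j$ for all $j$. Since $\sigma=\theta$ almost surely on $\Win$, we have $\Vs(x)-\PP^{f_\star}_x(\Win,\ \sigma\le n)\le\PP^{f_\star}_x(\theta>n)$, and (i) follows.

(ii) The errors $e_n:=\Vs-v_n$ take values in $[0,1]$, decrease with $n$, and satisfy
\begin{equation}\label{e:err}
e_0(x)=\Vs(x),\qquad e_{n+1}(x)=\min_{a\in A(x)}\bigl[\Delta(x,a)+Qe_n(x,a)\bigr]\qquad(x\in D).
\end{equation}
Put
\[
Z:=\{x\in D_+\mid e_n(x)^{1/n}\to1\},\qquad Y:=D_+\setmin Z,\qquad C:=Y\setmin\Phi(Y).
\]
We shall prove that for every $\rho\in\,]0,1[$,
\begin{equation}\label{e:goal}
\liminf_ne_n(x)^{1/n}\ge\rho\qquad(x\in C).
\end{equation}
This gives $C\subset Z$, and hence $C=\emptyset$. Then $Y\subset S$ by Theorem~\ref{t:main}(i), which is the assertion.

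\emph{Step 1: penalized operators.} Fix $\rho$, and choose $N\ge1$ with $\rho^N<\eps$. The function $z:=\ind Z\inf_n\rho^{N-n}e_n$ is bounded and measurable, and it is positive exactly on $Z$. So $\Lambda:=\Delta+Qz$ is nonnegative, is continuous in $a$, and vanishes exactly when $a\in A_Y(x)$. For $k\in\N$ and bounded measurable $u\ge0$, let
\[
L_ku(x):=\min_{a\in A(x)}\bigl[k\Lambda(x,a)+Qu(x,a)\bigr]\quad(x\in C),\qquad L_ku(x):=0\quad(x\notin C).
\]
This is monotone in both $u$ and $k$. If $(u_k)$ is an increasing sequence of such functions and $s\ge0$ is a constant, then
\begin{equation}\label{e:pen}
\lim_ku_k\ge s\text{ on }C\quad\Longrightarrow\quad\lim_kL_ku_k\ge s\text{ on }C.
\end{equation}
Indeed, for $x\in C$ the limit of $k\Lambda(x,\cdot)+Qu_k(x,\cdot)$ is infinite outside $A_Y(x)$, and is at least $s$ on $A_Y(x)$ by \eqref{e:closed}. Now use \eqref{e:dini}.

\emph{Step 2: a set on which the estimates are uniform.} By \eqref{e:pen}, the functions $w_k:=(L_k\ind C-1+\eps)^+$ increase to a limit that is at least $\eps$ on $C$. Applying \eqref{e:pen} another $N-1$ times shows that the same is true of $L_k^{N-1}w_k$. Therefore the sets
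\[
F_k:=\{x\in C\mid L_k^{N-1}w_k(x)\ge\rho^N,\ k\Vs(x)\ge1\}
\]
increase to $C$. Let $k$ be so large that $\mu(C\setmin F_k)\le\eps$. By (H3), $Q(F_k|x,a)\ge Q(C|x,a)-1+\eps$ on $\KK$. Hence $L_k\ind{F_k}\ge w_k$, and
\begin{equation}\label{e:sub}
L_k^N\ind{F_k}\ge\rho^N\ind{F_k}.
\end{equation}

\emph{Step 3: comparison with the errors.} We claim that $ke_{jN}\ge\rho^{jN}\ind{F_k}$ for all $j\ge0$. For $j=0$ this holds by the definition of $F_k$. Assume it for some $j$, and put $y_i:=k\rho^{-jN}e_{jN+i}\ind C$ for $0\le i\le N$. Since $Z\cap C=\emptyset$, the definition of $z$ gives
\[
k\rho^{-jN}e_{jN+i}\ge kz+y_i\quad\text{on }X.
\]
Inserting this in \eqref{e:err} and using $\rho^{-jN}\Delta\ge\Delta$, we get $y_{i+1}\ge L_ky_i$ for $i<N$. As $y_0\ge\ind{F_k}$, inequality \eqref{e:sub} yields $y_N\ge\rho^N\ind{F_k}$. This is the claim for $j+1$. Since $e_n$ decreases with $n$ and $F_k\uparrow C$, we obtain \eqref{e:goal}.
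\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:feller}]
Assumption~\ref{a:reg} is immediate. Let $(z_j)_{j\ge1}$ be dense in $\KK$, and put $\mu:=\sum_j2^{-j}Q(\cdot|z_j)$. If $\mu(B)=0$, the continuous function $Q(B|\cdot)$ vanishes on a dense set, and so everywhere.

Let $F\subset D$ be compact. By upper hemicontinuity, $\KK_F:=\KK\cap(F\times A)$ is compact. If $\mu(B_n)\le2^{-n}$ for all $n$, the functions $Q(\bigcup_{j\ge n}B_j|\cdot)$ decrease to $0$, uniformly on $\KK_F$ by Dini's theorem. Hence there is $\eps\in\,]0,\frac12]$ such that $\mu(B)\le\eps$ implies $Q(B|\cdot)\le\frac12$ on $\KK_F$. For $F=D$ this proves (ii). In general it gives $\kappa\ge\eps$ on $\KK_F$, so a path that visits $F$ infinitely often does not escape. This proves (i).
\end{proof}

\subsection{Proofs of the results in \S\ref{s:classes}}

Call a bounded measurable $u$ a \emph{supersolution} if $u=\ind O$ outside $D$ and $Tu\le u$. Part (i) of the next lemma is a form of the Doeblin decomposition of a Markov chain; compare \citep{tt}.

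\begin{lemma}\label{l:class}
Assume {\rm(H2)}.
\begin{enumerate}
\item If a selector $f$ stays forever in a measurable set $U\subset D$ with positive probability from some state, then $U$ contains a recurrent class for $f$.
\item Let $C$ be a recurrent class, and let $u$ be excessive or a supersolution. There is a constant $u(C)$ such that $u\ge u(C)$ on $C$, with equality $\mu$-almost everywhere on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{l:exit}(ii), the set $Z$ of points from which $f$ stays in $U$ almost surely is nonempty. It is absorbing for $P(x,\cdot):=Q(\cdot|x,f(x))$, and we work on $Z$. Let $R:=\sum_{n\ge0}2^{-n-1}P^n$. Let $r(x,y)$ be a jointly measurable density of the $\mu$-absolutely continuous part of $R(x,\cdot)$; the usual martingale construction along refining finite partitions provides one. Put $F(x):=\{y\in Z\mid r(x,y)>0\}$ and $m(x):=\mu(F(x))$.

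For each $x\in Z$ there is a $\mu$-null set $N_x$ with $R(x,F(x)\cup N_x)=1$. Since $R^2(x,\cdot)\ll R(x,\cdot)$, for $R(x,\cdot)$-almost every $y$ we have $R(y,F(x)\cup N_x)=1$, and hence
\begin{equation}\label{e:nest}
\mu\bigl(F(y)\setmin F(x)\bigr)=0.
\end{equation}
So $m(x_t)$ almost surely decreases to a limit $m_\infty$. The function $h(x):=m(x)-\EE^f_x[m_\infty]$ is nonnegative, and $h(x_t)=m(x_t)-\EE^f_x[m_\infty|\mathfrak F_t]\to0$ almost surely. By Lemma~\ref{l:exit}(i) and (H2), $h$ vanishes at some $x\in Z$.

For this $x$ we have $m(y)=m(x)$ for $R(x,\cdot)$-almost every $y$. By \eqref{e:nest}, $R(x,\cdot)$ is carried by
\[
G:=\{y\in Z\cap(F(x)\cup N_x)\mid\mu(F(y)\mathbin{\triangle}F(x))=0\}.
\]
The set $C:=\{y\in Z\mid R(y,G)=1\}$ is absorbing, contains $x$, and is contained in $G$. It has positive measure, for otherwise $\kappa$ would vanish along the chain from $x$, contrary to (H2). For $y\in C$, the set $C$ is contained in $F(y)$ up to a $\mu$-null set. So $R(y,B)>0$ whenever $B\subset C$ and $\mu(B)>0$, and $C$ is a recurrent class.

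(ii) Let $C$ be a class for $g$, and let $u(C)$ be the $\mu$-essential supremum of $u$ on $C$. For $s<u(C)$, apply Lemma~\ref{l:exit}(ii) to $U=\{y\in C\mid u(y)\le s\}$. It shows that from every point of $C$, the selector $g$ almost surely reaches $\{y\in C\mid u(y)>s\}$. Since $u(x_t)$ is a bounded supermartingale, optional stopping gives $u\ge s$ on $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:solutions}]
(i) If $u$ is a supersolution, then $(u+\|u\|)\ind D$ is excessive. So $u$ takes the same constant on linked classes.

Let $u,v$ be bounded solutions, and let $s:=\sup_i(u(C_i)-v(C_i))^+$, with $s:=0$ if $I$ is empty. The set $U:=\{u>v+s\}\subset D$ contains no recurrent class. By Lemma~\ref{l:class}(i), every selector leaves it almost surely. Under a selector that attains the maximum in $Tu$, the process $(u-v)(x_t)$ is a bounded submartingale. Stopping it at the exit from $U$ gives $u-v\le s$ on $U$, so $U$ is empty. Hence $\|(u-v)^+\|=s$, and the map is an isometric order isomorphism onto its image $\Gamma$.

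If $u$ is a supersolution, the functions $T^nu$ are bounded by $\|u\|$ and decrease to some $\bar u$, which is a solution by \eqref{e:dini}. We have $u\ge u(C_i)$ on $C_i$, and some selector keeps the state in $C_i$. Hence $T^nu\ge u(C_i)$ on $C_i$ for all $n$, and $\bar u(C_i)=u(C_i)$. So $\Gamma$ is also the image of the convex set of all supersolutions under an affine map, and is convex.

(ii) Let $I$ be finite and nonempty. Any two of the $C_i$ are distinguished by an excessive function. A suitable positive combination $w$ of these functions and $\ind D$ has distinct positive values $t_i:=w(C_i)$. Each $w\wedge t_j$ is excessive, so $\Vs$ and the functions $\Vs+(w\wedge t_j)$ are supersolutions. The matrix $(t_i\wedge t_j)$ is nonsingular, so they give $|I|+1$ affinely independent points of $\Gamma$.

(iii) A recurrent class gives a selector that does not terminate. Conversely, let $I$ be empty. By Lemma~\ref{l:class}(i), every selector terminates almost surely. Put $w_0:=\ind D$ and $w_{n+1}:=\ind D\max_aQw_n$, so that $\PP^\pi_x(\sigma>n)\le w_n(x)$ for every $\pi$. By \eqref{e:dini}, the decreasing limit $w$ satisfies $w=\ind D\max_aQw$. Under a maximizing selector, $w(x_t)$ is a bounded martingale that is eventually zero. Hence $w=0$.
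\end{proof}

The last proof uses a familiar device of convex analysis: where the optimal value is differentiable in a parameter, all optimizers have the same derivative.

\begin{proposition}[{Mazur; \citep[Theorem~1.20]{phelps}}]\label{p:mazur}
A continuous convex function on an open convex subset of a separable Banach space is G\^ateaux differentiable at a dense set of points.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
On the paths that avoid $\partial$, the perturbed path law has density $\exp(-\sum_{t<\sigma}q(x_t,a_t))$ with respect to the original one. This density is positive on $\Win$, so $D_+$ is unchanged. The perturbed version of $\kappa$ is at least $e^{-\|q\|}\kappa$. Hence the perturbed model satisfies (H2), as well as Assumption~\ref{a:reg}.

(i) If the perturbed model had a trap, a conserving selector of that model would stay in the trap forever under $Q^q$, and so also under $Q$. This is excluded by hypothesis, and Theorem~\ref{t:main} applies.

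(ii) By Lemma~\ref{l:class}(i), $D_+$ contains a recurrent class $C$ for some selector $g$. Let $\nu$ be the normalized restriction of $\mu$ to $C$, and put $\ell(x,a):=Q(X\setmin C|x,a)$.

\emph{Step 1: choice of the hazard.} Let $\mathcal C$ be the separable Banach space of continuous functions on a metrizable compactification of $D$. For $\phi\in\mathcal C$ with $\min\phi>0$, consider the hazard $q_\phi(x,a):=\phi(x)\ell(x,a)$. If $Q$ is strongly Feller, then $q_\phi$ is continuous and $Q^{q_\phi}$ is strongly Feller. With expectations taken in the original model, let
\[
\Psi_\pi(\phi):=\EE^\pi_\nu\Bigl[\ind\Win\exp\Bigl(-\sum_{t<\sigma}q_\phi(x_t,a_t)\Bigr)\Bigr],\qquad\Psi:=\sup_{\pi\in\Pi}\Psi_\pi.
\]
The function $\Psi$ is convex and bounded on the open convex set $\{\min\phi>0\}$, and so is continuous there. By Proposition~\ref{p:mazur}, it is G\^ateaux differentiable at points $\phi$ of arbitrarily small norm. Fix one, and put $q:=q_\phi$.

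The derivative of $\Psi_\pi$ at $\phi$ in a direction $\psi$ is $-\int\psi\,\mathrm dm_\pi$, where
\[
m_\pi(B):=\EE^\pi_\nu\Bigl[\ind\Win\exp\Bigl(-\sum_{t<\sigma}q(x_t,a_t)\Bigr)\sum_{t<\sigma}\ind B(x_t)\,\ell(x_t,a_t)\Bigr].
\]
The measure $m_\pi$ is finite, and differentiation under the expectation is justified, because $s\exp(-\frac12s\min\phi)$ is bounded for $s\ge0$. If $\pi$ is optimal in the perturbed problem, then $\Psi_\pi\le\Psi$ with equality at $\phi$, so the derivatives of the two functions agree there. Since $\mathcal C$ separates finite measures, \emph{all optimal policies of the perturbed problem have the same measure $m_\pi$}.

\emph{Step 2: two optimal policies with different measures.} Suppose that in the perturbed problem some policy is optimal at each state. By Theorem~\ref{t:main} there is an optimal selector $f$, and it is conserving by \eqref{e:loss}. Here and below, ``optimal'' and ``conserving'' refer to the perturbed problem.

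Since $q(x,g(x))=0$ on $C$, the set $C$ is still a recurrent class for $g$. By Lemma~\ref{l:class}(ii), the perturbed value is constant on a measurable set $C'\subset C$ with $\mu(C\setmin C')=0$. By absolute continuity, $Q(C'|x,a)=Q(C|x,a)$ on $\KK$. Hence on $C'$ the selector $g$ is conserving and keeps the state in $C'$.

Let $G$ be the set of $x\in C'$ from which $f$, with positive probability, reaches $O$ without returning to $C'$. Then $\ell(x,f(x))>0$ on $G$. Decomposing $\Win$ according to the last visit to $C'$ shows that $\PP^f_\nu(x_t\in G)>0$ for some $t$. By absolute continuity, $\mu(G)>0$. As $\mu$ has no atoms in $D$, we can split $G$ into disjoint measurable sets $G_1,G_2$ of positive measure. For $j=1,2$ let
\[
f_j:=g\ \text{ on }C'\setmin G_j,\qquad f_j:=f\ \text{ elsewhere}.
\]
Each $f_j$ is conserving. With positive probability it leads from any point of $D_+\setmin C'$ to $O\cup C'$, from any point of $C'$ to $G_j$, and from any point of $G_j$ to $O$. By Lemma~\ref{l:verify} with $Y=D_+$, both $f_1$ and $f_2$ are optimal.

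The term $t=0$ shows that $m_{f_1}(G_1)>0$. On the other hand $m_{f_2}(G_1)=0$, because $\ell(x,f_2(x))=\ell(x,g(x))=0$ on $G_1$. This contradicts Step~1.
\end{proof}

\section{Conclusions and Future Work}\label{s:concl}

With compact action sets and setwise continuity in the action, the maximal probability of reaching the target can fail to be attained for only two reasons: there is a trap, or positive value is carried off along escaping paths. Doeblin's condition excludes the second, and under it failure of attainment coincides, state by state, with subgeometric convergence of value iteration.

Two questions remain open. We do not know whether Theorem~\ref{t:rate}(ii) holds under (H2) alone; our proof uses (H3) in Step~2. We also have no one-step criterion for attainment when (H1) fails. The first natural case is a controlled random walk with Gaussian noise in an unbounded safe set, where the state can be driven arbitrarily far away and then brought back.

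\end{document}
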